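\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Spectral-Tail Rates for Linear Learning\\ with Limited-Memory Accelerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a block selection scheme for training generalized linear models on an accelerator that holds only $m$ of the $n$ data columns. D\"unner, Parnell and Jaggi proved a linear rate for this setting that is governed by the largest eigenvalue of the Gram matrix of a block. We show that, at the price of $k$ of the $m$ memory slots, the largest eigenvalue can be replaced by the $(k+1)$-th largest. With $k$ proportional to $m$, the rate depends only on the tail of the spectrum of the data. Earlier rates of this type required a smooth objective. Ours hold for non-smooth separable regularizers and constraints, allow approximate block updates, and can be attained with one pass over the data per round. We prove that the resulting contraction per round is optimal up to constant factors in the rate and in the block size, and we give an accelerated variant.
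\end{abstract}

\section{Introduction}

A GPU can solve a learning problem to high accuracy very quickly, provided the data fit into its memory. When they do not, training proceeds in rounds. A host $\mathcal A$ stores the data matrix $A\in\R^{d\times n}$ and chooses a block $\bP$ of $m$ columns. An accelerator $\mathcal B$ receives these columns and optimizes the corresponding $m$ coordinates. Each round costs a transfer and a local solve, so the number of rounds should be small.

D\"unner, Parnell and Jaggi \cite{DPJ} analyzed this procedure for objectives $f(A\alpha)+\sum_i g_i(\alpha_i)$ with $L$-smooth $f$ and $\mu$-strongly convex $g_i$. Their Theorem 1 iterates the following bound on the suboptimality:
\begin{equation}\label{eq:old}
\epsilon^{(t+1)}\le\Big(1-\theta\,\rho_{t,\bP}\,\frac mn\,\frac{\mu}{\mu+L\sigma}\Big)\epsilon^{(t)} .
\end{equation}
Here $\theta$ is the accuracy of the local solver, $\sigma$ bounds $\|A_{[\bP]}\|_{op}^2$, and $\rho_{t,\bP}$ is the mean coordinate-wise duality gap in $\bP$ divided by the mean over all coordinates. Choosing the $m$ largest gaps, as their scheme \textsc{DuHL} aims to do, ensures $\rho_{t,\bP}\ge1$.

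Bound \eqref{eq:old} gives the accelerator no more credit than a single proximal gradient step on the block would receive. On correlated data $\sigma$ grows linearly in $m$ and cancels the benefit of a larger memory. This leads to our question: \emph{how much progress per round can be guaranteed when the block is chosen with the local solver in mind?}

We show that the large eigenvalues can be removed from the rate. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^\top A$. Our scheme satisfies
\begin{equation}\label{eq:new}
\epsilon^{(t+1)}\le\Big(1-\frac{\theta}{30}\,\rho_t\,\frac mn\,\frac{\mu}{\mu+L\bar\lambda}\Big)\epsilon^{(t)},
\qquad \bar\lambda:=\frac1n\sum_{j\ge\lceil m/5\rceil}\lambda_j ,
\end{equation}
with a gap-dependent gain $\rho_t\ge1$. One always has $\bar\lambda\le\sigma$, and the ratio is unbounded. For unit columns with $\lambda_j\asymp nj^{-a}$, $a>1$, we have $\sigma=\Theta(m)$ and $\bar\lambda=O(m^{1-a})$. If $A$ has rank below $m/5$, the rate does not depend on $L/\mu$ at all.

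\paragraph{Related Work.}
For non-smooth $g_i$, the explicit rates of randomized coordinate methods \cite{RT,sdca} involve a smoothness parameter that is at least the squared column norm. For unit columns they give at best $\frac nm(1+L/\mu)$ rounds per halving of the error, or $\frac nm\sqrt{1+L/\mu}$ with acceleration \cite{FR,LLX}. The analyses of greedy rules \cite{KKSJ,NLS,TY} quantify the gain from selection, but for composite problems they also rest on coordinate or block Lipschitz constants. None of these bounds improves when the spectrum decays.

The closest results are for smooth objectives, where volume and determinantal sampling give rates determined by the spectral tail \cite{MDK,RK}. For linear systems the same is true of uniform sampling after a randomized Hadamard transform \cite{DY}, also with acceleration \cite{DNRY}. These methods do not extend to our setting. The transform destroys separability, and Proposition~\ref{prop:fail} shows that no sampling distribution computed from the data alone can give \eqref{eq:new}.

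Our scheme relaxes the choice of a block and then rounds. The relaxation is of the Boolean type studied in \cite{PWE}. Askari et al.\ \cite{AAE} round such a relaxation for data of rank $r$ using $r+2$ additional nonzeros, and give additive perturbation bounds for approximately low rank. List and Simon \cite{LS} use basic solutions of a linear program to select working sets under equality constraints. Our rounding follows concave directions, as in pipage rounding \cite{AS}, and the eigenvalue count in Lemma~\ref{lem:weights}(b) comes from discrepancy theory \cite{Ban,BG}. We also use conditional gradient steps \cite{Bach}, Hessian sketching \cite{PW} and the Catalyst reduction \cite{LMH}.

\paragraph{Contributions.}
\begin{itemize}
\item We replace $\sigma$ in both convergence theorems of \cite{DPJ} by a lower eigenvalue of the blocks or by $\bar\lambda$, with no further assumption on $f$, $g$ or $A$ (Theorems \ref{thm:sc} and \ref{thm:bs}). To our knowledge these are the first spectral-tail rates for block coordinate descent with general non-smooth separable terms. An accelerated variant needs $\tilde O\big(\frac n{\theta m}\sqrt{1+L\bar\lambda/\mu}\big)$ rounds per halving (Corollary \ref{cor:acc}).
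\item Given a sketch computed once, our selection reads the data through a single product $A^\top w$ per round, just as the largest-gap rule does (Theorem \ref{thm:pass}).
\item We prove a matching lower bound on the contraction per round, for every spectrum with $\lambda_n=0$ (Theorem \ref{thm:lower}). We also show that neither the largest-gap rule nor static sampling attains our rate (Proposition \ref{prop:fail}).
\end{itemize}

\section{Learning Problem}
As in \cite{DPJ}, we consider
\begin{equation}\label{eq:P}
\min_{\alpha\in\R^n}\ \bO(\alpha):=f(A\alpha)+g(\alpha),\qquad g(\alpha)=\sum_{i=1}^n g_i(\alpha_i),
\end{equation}
where $A$ has columns $a_1,\dots,a_n$ and $f$ is convex and $L$-smooth. Each $g_i$ is closed, finite at $0$, and $\mu$-strongly convex with $\mu\ge0$. If $\mu=0$ we require $\dom g_i\subseteq[-B,B]$. This includes ridge regression, the dual SVM and, after bounding the domain as in \cite{DFTJ}, the Lasso. We write $\alpha^\star$ for a minimizer and $\epsilon^{(t)}:=\bO(\alpha^{(t)})-\bO(\alpha^\star)$.

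\paragraph{Duality Gap.}
Fix an iterate $\alpha$ with suboptimality $\epsilon$, and put $v:=A\alpha$. For any $w\in\R^d$ let
\begin{equation}\label{eq:gaps}
\gap_0(w):=f(v)+f^*(w)-w^\top v,\qquad
\gap_i(w):=\max_{u\in\R}\big\{g_i(\alpha_i)-g_i(u)-(u-\alpha_i)a_i^\top w\big\}.
\end{equation}
These terms are nonnegative, and weak duality gives $\gap_0(w)+\sum_{i=1}^n\gap_i(w)\ge\epsilon$. The rule of \cite{DPJ} evaluates them at $w_0:=\nabla f(v)$, where $\gap_0$ vanishes. We will use a dual point that anticipates the block update.

\paragraph{Notation.}
Norms are Euclidean and $\circ$ is the entrywise product. The vector $x_{[S]}$ and the matrix $A_{[S]}$ keep the entries or columns in $S$ and are zero elsewhere. Throughout, $m<n$. Let $\sigma_j$ be the maximum, over $|\bP|=m$, of the $j$-th largest eigenvalue of $A_{[\bP]}^\top A_{[\bP]}$, and let $\sigma:=\sigma_1$.

\section{Block Coordinate Descent with Look-Ahead Gaps}

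\subsection{Algorithm Description}
The outer method, Algorithm \ref{alg:bcd}, is that of \cite{DPJ}. We change only the selection step.

\begin{definition}[$\theta$-Approximate Update \cite{DPJ}]
Let $\theta\in(0,1]$. An update supported on $\bP$ is $\theta$-approximate if it achieves at least a fraction $\theta$ of the largest decrease of $\bO$ possible on $\bP$.
\end{definition}

Fix an integer $0\le k<m$ and put $\ell:=m-k$. We plan an update on $\ell$ fractionally chosen coordinates and keep $k$ slots in reserve for rounding. The cost of rounding is measured by weights.

\begin{definition}[Admissible Weights]
A vector $\omega\in\R^n_{\ge0}$ is \emph{admissible} for $A$ if every set of $k+2$ coordinates supports a two-dimensional subspace on which $\|Au\|^2\le\sum_i\omega_iu_i^2$. Its \emph{level} is
$\bar\omega:=\max\{\frac1n\sum_i\omega_i,\ \frac\ell n\max_i\omega_i\}$.
\end{definition}

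A block Lipschitz constant must bound the curvature in every direction of a block. Admissible weights need to do so only on one plane, and can therefore be much smaller.

\begin{lemma}\label{lem:weights}
The following weights are admissible.
\begin{enumerate}
\item[(a)] For $k\le m-2$, the constant weights $\omega_i=\sigma_{k+1}$. Their level is $\bar\omega=\sigma_{k+1}$.
\item[(b)] For $\ell=\lceil m/5\rceil$, the weights $\omega_i=2\|(I-\Pi)a_i\|^2+\bar\lambda$, where $\Pi$ projects onto the $2\ell-2$ leading left singular vectors of $A$ (all of them, if there are fewer). Their level satisfies $\bar\lambda\le\bar\omega\le3\bar\lambda$.
\end{enumerate}
\end{lemma}

From now on $\omega$ is admissible and $\mu+L\min_i\omega_i>0$. The second condition can always be met, since $\sigma_{k+1}$ and $\bar\lambda$ may be replaced by any larger numbers. Define
\[
h_i(\delta):=g_i(\alpha_i+\delta)-g_i(\alpha_i)+\tfrac L2\omega_i\delta^2,\qquad
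z_i(w):=\max_{\delta\in\R}\{-\delta\,a_i^\top w-h_i(\delta)\},
\]
and let $\delta_i(w)$ be the maximizer. The \emph{damped gap} $z_i\ge0$ is a score of Gauss--Southwell-q type \cite{TY}, with $\omega_i$ in place of a Lipschitz constant.

Let $\cK:=\{p\in[0,1]^n:\sum_ip_i\le\ell\}$. A \emph{fractional update} is a pair $(p,\delta)$ with $p\in\cK$ and $\alpha+\delta\in\dom g$. Its gain is
\begin{equation}\label{eq:G}
G(p,\delta):=f(v)-f\big(v+A(p\circ\delta)\big)-\sum_ip_ih_i(\delta_i).
\end{equation}

\begin{lemma}[Rounding]\label{lem:round}
Every fractional update can be converted, in at most $n$ deterministic steps, into a vector $\Delta$ with at most $m$ nonzero entries such that $\bO(\alpha)-\bO(\alpha+\Delta)\ge G(p,\delta)$. Each step solves one eigenvalue problem of order $k+2$.
\end{lemma}

The dual of maximizing $G$ is
\begin{equation}\label{eq:Phi}
\Gamma:=\min_w\Phi(w),\qquad\Phi(w):=\gap_0(w)+\max_{p\in\cK}\sum_ip_iz_i(w).
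\end{equation}
The last term is the sum of the $\ell$ largest damped gaps. Since $f^*$ is closed and strongly convex, $\Phi$ has a unique minimizer $\hat w$, which we call the \emph{look-ahead point}. Algorithm \ref{alg:sel} solves this primal-dual pair approximately by averaging largest-gap blocks, and rounds the result.

\begin{algorithm}[t]
\caption{Approximate Block CD \cite{DPJ}}\label{alg:bcd}
\begin{algorithmic}[1]
\STATE $\alpha^{(0)}:=0$
\FOR{$t=0,1,2,\dots$}
\STATE choose a block $\bP$ of $m$ coordinates
\STATE obtain $\alpha^{(t+1)}$ from $\alpha^{(t)}$ by a $\theta$-approximate update on $\bP$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Look-Ahead Selection at $\alpha$}\label{alg:sel}
\begin{algorithmic}[1]
\STATE $\chi:=L\sigma/(\mu+L\min_i\omega_i)$, \ $\gamma:=1/(2+3\chi)$, \ $N:=\lceil2/\gamma\rceil$, \ $x:=0$, \ $p:=0$
\FOR{$j=0,\dots,N-1$}
\STATE $w:=\nabla f(v+Ax)$, and let $S$ index the $\ell$ largest $z_i(w)$
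\STATE $x:=(1-\gamma)x+\gamma\,\delta(w)_{[S]}$, \quad $p:=(1-\gamma)p+\gamma\one_{[S]}$
\ENDFOR
\STATE put $\delta_i:=x_i/p_i$ (with $0/0:=0$) and round $(p,\delta)$ to a trial update $\Delta$ by Lemma \ref{lem:round}
\STATE return a block of size $m$ that contains the support of $\Delta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Look-Ahead]\label{lem:look}
We have $\sup G=\Gamma$, and the fractional update in Algorithm \ref{alg:sel} satisfies $G(p,\delta)\ge\Gamma/2$.
\end{lemma}

\subsection{Convergence Analysis}
Uneven gaps speed up our scheme, as they do in \cite{DPJ}. Let $\cQ:=\{\pi\in\cK:\pi\circ\omega\in\bar\omega\cK\}$, and at $\alpha=\alpha^{(t)}$ define
\begin{equation}\label{eq:rho}
\rho_t:=\max_{\pi\in\cQ}\ \frac{\frac1\ell\sum_{i=1}^n\pi_i\gap_i(\hat w)}{\frac1n\sum_{i=1}^n\gap_i(\hat w)},
\end{equation}
with $\rho_t:=1$ if the denominator vanishes. The definition of $\bar\omega$ gives $\frac\ell n\one\in\cQ$, so $1\le\rho_t\le n/\ell$. For constant weights $\cQ=\cK$, and $\rho_t$ is the gain of \cite{DPJ} for the $\ell$ largest gaps, measured at $\hat w$ instead of $w_0$.

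\begin{theorem}\label{thm:sc}
Let $\mu>0$ and run Algorithm \ref{alg:bcd} on \eqref{eq:P} with look-ahead selection. Then, with $\nu=\frac12$, every round satisfies
\begin{equation}\label{eq:main}
\epsilon^{(t+1)}\le\Big(1-\nu\,\theta\,\rho_t\,\frac{m-k}{n}\,\frac{\mu}{\mu+L\bar\omega}\Big)\epsilon^{(t)} .
\end{equation}
In particular, the weights (a) give \eqref{eq:main} with $\bar\omega=\sigma_{k+1}$, and the weights (b) give \eqref{eq:new}.
\end{theorem}

\begin{theorem}\label{thm:bs}
Let $\mu=0$ and $\dom g_i\subseteq[-B,B]$, and run the same method. Put $\nu=\frac12$, $\rho:=\inf_t\rho_t$, $b:=\nu\theta\rho\frac{m-k}n$ and $C:=4LB^2n\bar\omega/\rho$. For all $t>t_0:=\max\{0,\lceil b^{-1}\log(2\epsilon^{(0)}/C)\rceil\}$,
\[
\epsilon^{(t)}\le\frac{2C}{2+b(t-t_0)}\le\frac{8LB^2n^2\,\bar\omega}{\nu\theta\rho^2(m-k)(t-t_0)} .
\]
\end{theorem}

The corresponding bound in \cite[Theorem 2]{DPJ} has $\sigma$ in place of $\bar\omega$ and only the first power of the gain. If $A$ has rank at most $k$, all weights are admissible. The choice $\omega_i=\varepsilon/(4LB^2n)$ then reaches accuracy $\varepsilon$ in $O(\frac n{\theta(m-k)}\log\frac{2\epsilon^{(0)}}\varepsilon)$ rounds without strong convexity; see \eqref{eq:burn}.

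\begin{remark}[Keeping the earlier guarantee]\label{rem:keep}
For $\mu>0$, the proof of \eqref{eq:old} uses the trial update $\Delta'=\frac{\mu}{\mu+L\sigma}(u-\alpha)_{[\bP]}$, where $\bP$ holds the $m$ largest $\gap_i(w_0)$ and the $u_i$ are the maximizers in \eqref{eq:gaps}. One can evaluate $\bO$ at $\alpha+\Delta$ and at $\alpha+\Delta'$, which involves at most $2m$ columns, and select the block of the better one. Every round then satisfies both \eqref{eq:old} and \eqref{eq:main}, with no loss in constants.
\end{remark}

\subsection{Accelerated Scheme}
A separable proximal term changes neither the data nor the weights. We can therefore run Algorithm \ref{alg:bcd} on a sequence of objectives $\bO(\alpha)+\frac{L\bar\omega}2\|\alpha-y\|^2$ with extrapolated centers $y$, as in \cite{LMH}. The iterate itself still changes only through block updates.

\begin{corollary}\label{cor:acc}
Let $\mu>0$ and $\bar\kappa:=1+L\bar\omega/\mu$. The scheme of Appendix \ref{app:acc} halves the suboptimality every
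$O\big(\frac{n}{\theta(m-k)}\sqrt{\bar\kappa}\,\log(2\bar\kappa)\big)$ rounds.
\end{corollary}

\section{Heterogeneous Training}\label{sec:het}
Algorithm \ref{alg:sel} runs on the host and evaluates the gaps $N=O(1+\chi)$ times per round. Take the weights (b), or the weights (a) with $k\le m/2$. By Theorem \ref{thm:sc}, the number of evaluations per halving is then $O(\frac n{\theta m}(1+L\sigma/\mu))$. This equals the worst-case count given by \eqref{eq:old}, while the number of rounds is smaller. We now show that the look-ahead need not read the data at all, so that the number of passes falls together with the number of rounds.

\paragraph{A Sketched Look-Ahead.}
In each round the host computes one product of $A^\top$ with a vector. It combines this product with a fixed sketch of $A$ into a surrogate problem, which bounds $\bO$ from above along all $m$-sparse updates. It then runs Algorithm \ref{alg:sel}, including the rounding, on the surrogate.

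\begin{theorem}\label{thm:pass}
One can compute from $A$ a random sketch of $O(nm\log(en/m)+dm)$ numbers for which the following holds with probability at least $1-e^{-m}$. There is a deterministic selection rule that accesses $A$ only through the sketch and one product $A^\top w$ per round, makes $O(1+\chi)$ look-ahead steps on the sketch, and has these guarantees.
\begin{enumerate}
\item[(i)] If $f$ is quadratic with Hessian $LI$, then Theorems \ref{thm:sc} and \ref{thm:bs} hold with $\nu=1/8$.
\item[(ii)] For arbitrary convex $L$-smooth $f$ and the weights (b), they hold with $\nu=1/32$ and with $\rho_t$ replaced by $1$.
\end{enumerate}
Remark \ref{rem:keep} and Corollary \ref{cor:acc} apply in both cases.
\end{theorem}

Case (i) covers ridge regression, the Lasso and the dual of $L_2$-regularized empirical risk minimization, including the SVM.

\paragraph{Scope.}
Our bounds count rounds and passes for methods that change $m$ coordinates per round. The host does more arithmetic per round than with the largest-gap rule, and the sketch is smaller than the data only when $d\gg m\log(en/m)$. We assume that the product $A^\top w$ is up to date, and we do not analyze the stale gap memory of \textsc{DuHL}. The accuracy $\theta$ refers to the true block objective, as in Algorithm 1 of \cite{DPJ}. We make no claim about wall-clock time.

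\section{Lower Bounds}

\subsection{Best Contraction per Round}
Let $\tau(j):=j\mu/(n\mu+L\sum_{i\ge j}\lambda_i)$. By Theorem \ref{thm:sc} with the weights (b), each round removes at least the fraction $\frac\theta6\tau(\lceil m/5\rceil)$ of the suboptimality. No selection rule can guarantee more than $\tau(2m)$.

\begin{theorem}\label{thm:lower}
Let $L,\mu>0$, $2m\le n$ and $\lambda_1\ge\dots\ge\lambda_n=0$ be given. There is a quadratic instance of \eqref{eq:P} with these parameters and this spectrum on which every choice of block gives $\epsilon^{(1)}\ge(1-\tau(2m))\epsilon^{(0)}$.
\end{theorem}

This is a statement about one-round recursions such as \eqref{eq:old}. It does not exclude faster progress over many rounds, as in Corollary \ref{cor:acc}.

\subsection{Reference Schemes}
Our rates cannot be obtained by a sharper analysis of the existing rules.

\begin{proposition}\label{prop:fail}
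\begin{enumerate}
\item[(a)] Let $n\ge2m$ be even and $mL/\mu\ge8$. There is a quadratic instance of rank one, with $\sigma=m$, on which the largest-gap rule with exact updates has $\epsilon^{(t)}\ge\epsilon^{(0)}/6$ for all $t\le\frac1{16}\frac nm\frac{L\sigma}\mu$.
\item[(b)] Let $1\le k<m$, let $A\in\R^{k\times n}$ have no vanishing $k\times k$ minor, and let $L/\mu$ be sufficiently large. Suppose the blocks are drawn from a distribution that depends only on $A$, $L$ and $\mu$. Then there is an instance with these data on which $\mathbb E\,\epsilon^{(t)}\ge\epsilon^{(0)}/8$ for all $t\le\frac12(n/m)^{k+1}$.
\end{enumerate}
\end{proposition}

Part (b) covers uniform sampling, static importance sampling and volume sampling. On both instances (with $k=1<m$ in the first), Theorem \ref{thm:sc} with $\omega=0$ and exact updates halves the suboptimality every $O(n/(m-k))$ rounds.

\section{Conclusion}
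With a suitable choice of blocks, an accelerator that holds $m$ columns removes $\Omega(m)$ leading eigenvalues from the convergence rate of block coordinate descent, also under constraints and non-smooth regularizers. Such blocks are found by evaluating duality gaps at a look-ahead point and rounding along directions of low curvature. It remains open whether the same rate can be reached with stale gaps, when the host reads only $O(m)$ columns per round.

\appendix
\part*{Appendix}
Appendix \ref{app:proofs} proves the three lemmas and the two convergence theorems. Appendix \ref{app:acc} treats acceleration, Appendix \ref{app:sketch} the sketched look-ahead, and Appendix \ref{app:lower} the lower bounds.

\section{Proofs}\label{app:proofs}

\subsection{Key Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Let $F$ be a set of $r:=k+2$ coordinates.

(a) Extend $F$ to a block of size $m$. By Cauchy interlacing, the two smallest eigenvalues of the $r\times r$ Gram matrix of $F$ are at most $\sigma_{k+1}$. Take the span of their eigenvectors.

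(b) Let $E:=(I-\Pi)A$, with columns $e_i$. Since $m\ge5\ell-4$, we have $r\ge4\ell-2$. So $W_1:=\{u\in\R^F:\Pi Au=0\}$ has dimension at least $r-(2\ell-2)\ge r/2+1$.

The Gram matrix of the normalized nonzero columns $e_i$, $i\in F$, has trace at most $r$. Hence fewer than $r/2$ of its eigenvalues exceed $2$. By Sylvester's law of inertia, the form $\|Eu\|^2-2\sum_i\|e_i\|^2u_i^2$ is nonpositive on a subspace $W_2\subseteq\R^F$ of dimension greater than $r/2$. Thus $\dim(W_1\cap W_2)\ge2$, and on this intersection $\|Au\|^2=\|Eu\|^2\le\sum_i\omega_iu_i^2$.

For the level, note that $\sum_i\|e_i\|^2=\sum_{j\ge2\ell-1}\lambda_j\le n\bar\lambda$ and
\begin{equation}\label{eq:E}
\max_i\|e_i\|^2\le\|E\|_{op}^2=\lambda_{2\ell-1}\le\frac1\ell\sum_{j=\ell}^{2\ell-1}\lambda_j\le\frac n\ell\bar\lambda .
\end{equation}
So both terms in the definition of $\bar\omega$ are at most $3\bar\lambda$, and the first is at least $\bar\lambda$.
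\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Set $p_i:=0$ wherever $\delta_i=0$, which leaves $G$ unchanged. Let $v':=v+A(p\circ\delta)$. For $\xi\in[0,1]^n$ put $D(\xi):=A((\xi-p)\circ\delta)$ and
\begin{align*}
Q(\xi):={}&f(v')-f(v)+\nabla f(v')^\top D(\xi)+\tfrac L2\|D(\xi)\|^2\\
&+\sum_i\xi_i\big(g_i(\alpha_i+\delta_i)-g_i(\alpha_i)\big)+\tfrac L2\sum_i\omega_i\,\xi_i(1-\xi_i)\,\delta_i^2 .
\end{align*}
Smoothness of $f$, convexity of the $g_i$ and nonnegativity of the last sum give
\[
\bO(\alpha+\xi\circ\delta)-\bO(\alpha)\le Q(\xi).
\]
Also $Q(p)\le-G(p,\delta)$, because $p_i(1-p_i)\le p_i$.

Start from $\xi=p$. Suppose that a set $F$ of $k+2$ entries of $\xi$ lies in $(0,1)$. Admissibility provides a two-dimensional subspace of $\R^F$, and this subspace contains some $u\ne0$ with $\sum_{i\in F}u_i/\delta_i=0$. Let $y_i:=u_i/\delta_i$ on $F$ and $y_i:=0$ elsewhere. The function $s\mapsto Q(\xi+sy)$ is quadratic with leading coefficient
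\[
\tfrac L2\Big(\|Au\|^2-\sum_i\omega_iu_i^2\Big)\le0 .
\]
It is therefore minimized at an endpoint of the interval $\{s:\xi+sy\in[0,1]^n\}$. Move to that endpoint. This does not increase $Q$, preserves $\sum_i\xi_i$, and puts at least one more entry into $\{0,1\}$.

After at most $n$ steps, at most $k+1$ entries are fractional. If none is, $\xi$ has at most $\ell$ nonzero entries. Otherwise at most $\ell-1$ entries equal $1$, so at most $\ell+k=m$ are nonzero. Take $\Delta:=\xi\circ\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:look}]
The Fenchel--Young inequality gives, for every $w$,
\[
G(p,\delta)\le\gap_0(w)+\sum_ip_i\big(-\delta_ia_i^\top w-h_i(\delta_i)\big)\le\Phi(w).
\]
Hence $\sup G\le\Gamma$.

Now run the loop of Algorithm \ref{alg:sel} with any $N$ and any $0<\gamma<1/(1+\chi)$. Write $x^j,w^j,S_j$ for its quantities in step $j$, and $b^j:=\delta(w^j)_{[S_j]}$. Define
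\[
H_0:=0,\qquad H_{j+1}:=(1-\gamma)H_j+\gamma\sum_{i\in S_j}h_i(b_i^j),\qquad G_j:=f(v)-f(v+Ax^j)-H_j .
\]
Since $w^j=\nabla f(v+Ax^j)$, we have $\gap_0(w^j)=f(v)-f(v+Ax^j)+(w^j)^\top Ax^j$. Therefore
\[
\Phi(w^j)-G_j=-(w^j)^\top A(b^j-x^j)+H_j-\sum_{i\in S_j}h_i(b^j_i),
\]
and smoothness of $f$ yields
\begin{equation}\label{eq:fw}
G_{j+1}\ge(1-\gamma)G_j+\gamma\Phi(w^j)-\tfrac{L\gamma^2}2\|A(b^j-x^j)\|^2 .
\end{equation}

Put $\gamma_j:=\gamma(1-\gamma)^{N-1-j}$. Unroll the identity
\[
\|Ax^{j+1}\|^2=(1-\gamma)\|Ax^j\|^2+\gamma\|Ab^j\|^2-\gamma(1-\gamma)\|A(b^j-x^j)\|^2
\]
and use $\|Ax^N\|^2\ge0$. This gives $(1-\gamma)\sum_j\gamma_j\|A(b^j-x^j)\|^2\le\sum_j\gamma_j\|Ab^j\|^2$.

The function $h_i$ is $(\mu+L\omega_i)$-strongly convex with $h_i(0)=0$, so $z_i(w)\ge\frac12(\mu+L\omega_i)\delta_i(w)^2$. As $b^j$ has at most $m$ nonzero entries, $\frac L2\|Ab^j\|^2\le\frac{L\sigma}2\|b^j\|^2\le\chi\,\Phi(w^j)$. Unrolling \eqref{eq:fw} from $G_0=0$, we obtain
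\[
G_N\ge\Big(1-\frac{\gamma\chi}{1-\gamma}\Big)\sum_j\gamma_j\Phi(w^j)\ge\Big(1-\frac{\gamma\chi}{1-\gamma}\Big)\big(1-(1-\gamma)^N\big)\Gamma .
\]

The output satisfies $p=\sum_j\gamma_j\one_{[S_j]}\in\cK$ and $p\circ\delta=x^N=\sum_j\gamma_jb^j$. Jensen's inequality in each coordinate gives $\sum_ip_ih_i(\delta_i)\le H_N$, so $G(p,\delta)\ge G_N$. With the parameters of Algorithm \ref{alg:sel}, the factor in front of $\Gamma$ is at least $\frac23(1-e^{-2})>\frac12$. Letting $N\to\infty$ and then $\gamma\to0$ shows $\sup G\ge\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}
\begin{proof}
The selected block contains the support of $\Delta$. By Lemmas \ref{lem:round} and \ref{lem:look}, applied at $\alpha=\alpha^{(t)}$,
\begin{equation}\label{eq:step}
\epsilon^{(t+1)}\le\epsilon^{(t)}-\nu\theta\,\Gamma .
\end{equation}
It remains to bound $\Gamma=\Phi(\hat w)$ from below. Let $u_i$ attain $\gap_i(\hat w)$. As in \cite{DPJ,sdca}, test $z_i$ with $\delta=s(u_i-\alpha_i)$ for $s\in[0,1]$. Strong convexity of $g_i$ gives
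\begin{equation}\label{eq:z}
z_i(\hat w)\ge s\gap_i(\hat w)+\tfrac s2\big(\mu(1-s)-L\omega_is\big)(u_i-\alpha_i)^2 .
\end{equation}
The last term vanishes for $s=\mu/(\mu+L\omega_i)$.

Let $\pi\in\cQ$ attain \eqref{eq:rho}, and set $p_i:=\pi_i\frac{\mu+L\omega_i}{\mu+L\bar\omega}$. If $\bar\omega=0$ then $p=\pi$. Otherwise $p$ is a convex combination of $\pi$ and $\pi\circ\omega/\bar\omega$. In both cases $p\in\cK$, so
\[
\Gamma\ge\gap_0(\hat w)+\frac\mu{\mu+L\bar\omega}\sum_{i=1}^n\pi_i\gap_i(\hat w)
=\gap_0(\hat w)+\rho_t\frac\ell n\frac\mu{\mu+L\bar\omega}\sum_{i=1}^n\gap_i(\hat w).
\]
The coefficient of the last sum is at most $1$, and $\gap_0\ge0$. Weak duality therefore gives
\begin{equation}\label{eq:Gsc}
\Gamma\ge\rho_t\frac\ell n\frac\mu{\mu+L\bar\omega}\,\epsilon^{(t)} .
\end{equation}
Together with \eqref{eq:step}, this is \eqref{eq:main}. For \eqref{eq:new}, use $\ell\ge m/5$ and $\bar\omega\le3\bar\lambda$.
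\end{proof}

\subsection{Proof of Theorem \ref{thm:bs}}
\begin{proof}
Now \eqref{eq:z} gives $z_i(\hat w)\ge s\gap_i(\hat w)-2s^2LB^2\omega_i$. Take $p=\pi$ and use $\sum_i\pi_i\omega_i\le\ell\bar\omega$. The argument above yields, for every $s\in[0,1]$,
\begin{equation}\label{eq:Gbs}
\Gamma\ge s\rho_t\frac\ell n\,\epsilon^{(t)}-2s^2LB^2\ell\bar\omega .
\end{equation}
By \eqref{eq:step}, $\epsilon^{(t+1)}\le(1-bs)\epsilon^{(t)}+\frac12bCs^2$, where $b\le1$. Choosing $s=1$ in every round gives
\begin{equation}\label{eq:burn}
\epsilon^{(t)}\le(1-b)^t\epsilon^{(0)}+C/2,
\end{equation}
so $\epsilon^{(t_0)}\le C$. Suppose that $\epsilon^{(t)}\le2C/r$ with $r:=2+b(t-t_0)$. Choosing $s=2/r$ gives
\[
\epsilon^{(t+1)}\le\frac{2C}r\Big(1-\frac br\Big)\le\frac{2C}{r+b},
\]
which completes the induction.
\end{proof}

\section{Acceleration}\label{app:acc}
\begin{proof}[Proof of Corollary \ref{cor:acc}]
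Let $\beta:=L\bar\omega$. If $\beta=0$, Theorem \ref{thm:sc} already gives the claim, so assume $\beta>0$. Put $R:=\lceil6\sqrt{\bar\kappa}\rceil$ and $\zeta:=1/(8\bar\kappa^2R)$. Let $x_0=u_0$ be the current iterate. For $r=0,\dots,R-1$ set
\[
s_r:=\tfrac2{r+2},\qquad y_r:=(1-s_r)x_r+s_ru_r,\qquad\bO_r:=\bO+\tfrac\beta2\|\cdot-y_r\|^2 .
\]
Starting at $x_r$, run Algorithm \ref{alg:bcd} on $\bO_r$ long enough to guarantee that its suboptimality shrinks by the factor $\zeta$. Call the result $x_{r+1}$, and put $u_{r+1}:=x_r+(x_{r+1}-x_r)/s_r$. The separable part of $\bO_r$ is $(\mu+\beta)$-strongly convex. By Theorem \ref{thm:sc}, each such run takes $O(\frac n{\theta\ell}\log(2\bar\kappa))$ rounds.

Let $\epsilon_r:=\bO(x_r)-\bO(\alpha^\star)$. We show that $\epsilon_R\le\epsilon_0/2$. Let $\bar x$ minimize $\bO_r$, and put $\eta_r:=\bO_r(x_{r+1})-\bO_r(\bar x)\ge\frac{\mu+\beta}2\|x_{r+1}-\bar x\|^2$. For every $x$,
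\[
\|x-\bar x\|^2\ge(1-1/\bar\kappa)\|x-x_{r+1}\|^2-(\bar\kappa-1)\|x_{r+1}-\bar x\|^2 .
\]
Since $(\mu+\beta)(1-1/\bar\kappa)=\beta$, strong convexity of $\bO_r$ gives
\[
\bO(x_{r+1})+\tfrac\beta2\|x-x_{r+1}\|^2\le\bO(x)+\tfrac\beta2\|x-y_r\|^2+\bar\kappa\eta_r .
\]
Take $x=(1-s_r)x_r+s_r\alpha^\star$, use convexity of $\bO$, and divide by $s_r^2$. For the potential $\Psi_r:=\frac{(r+1)^2}4\epsilon_r+\frac\beta2\|u_r-\alpha^\star\|^2$ this yields $\Psi_{r+1}\le\Psi_r+\bar\kappa\eta_r/s_r^2$. Because $\|x_r-\alpha^\star\|^2\le2\epsilon_r/\mu$,
\[
\frac{\eta_r}{\zeta s_r^2}\le\frac{\epsilon_r}{s_r^2}+\frac\beta2\|x_r-u_r\|^2
\le\Big(\frac{(r+2)^2}4+\frac{2\beta}\mu\Big)\epsilon_r+\beta\|u_r-\alpha^\star\|^2\le8\bar\kappa\Psi_r .
\]
Hence $\Psi_{r+1}\le(1+1/R)\Psi_r$. As $\Psi_0\le\bar\kappa\epsilon_0$, we conclude that $\epsilon_R\le4e\bar\kappa\epsilon_0/(R+1)^2\le\epsilon_0/2$. The scheme then restarts from $x_R$.
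\end{proof}

\section{Sketched Look-Ahead}\label{app:sketch}
This section proves Theorem \ref{thm:pass}. Call $\tilde M$ a \emph{sketch} of $M\in\R^{d\times n}$ if
\begin{equation}\label{eq:sk}
\|Mu\|^2\le\|\tilde Mu\|^2\le2\|Mu\|^2\qquad\text{for all $u$ with at most $m+1$ nonzero entries.}
\end{equation}
By \cite[Theorem II.13]{DS}, the singular values of a $d'\times r$ standard Gaussian matrix, $r\le d'$, lie within $\sqrt r+s$ of $\sqrt{d'}$ with probability at least $1-2e^{-s^2/2}$. Let $Z\in\R^{d'\times d}$ have independent $\mathcal N(0,\frac3{2d'})$ entries, with $d'\ge196(m+1)$. Apply the bound with $s=\sqrt{d'}/14$ to the span of each set of $m+1$ columns. It follows that $ZM$ is a sketch except with probability $2\binom n{m+1}e^{-d'/392}$. This is at most $e^{-m}$ for some $d'=O(m\log(en/m))$. We assume \eqref{eq:sk} from now on.

Fractional updates are dense, so we need to extend \eqref{eq:sk} to them. The following is a transfer principle in the spirit of \cite{Oli}.

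\begin{lemma}\label{lem:transfer}
Let $\omega$ be admissible for $M$, let $p\in\cK$, and put $x:=p\circ\delta$. Then $\|\tilde Mx\|^2\le2\|Mx\|^2+2\sum_i\omega_ip_i\delta_i^2$.
\end{lemma}
\begin{proof}
The proof of Lemma \ref{lem:round} uses only smoothness of $f$ and convexity of the $g_i$. Apply it at the origin to $u\mapsto\|Mu\|^2-\langle\tilde Mx,\tilde Mu\rangle$, with $L=2$ and the linear term as $g$. We obtain an $m$-sparse $\Delta$ with
\[
\|M\Delta\|^2-\langle\tilde Mx,\tilde M\Delta\rangle\le\|Mx\|^2-\|\tilde Mx\|^2+\sum_i\omega_ip_i\delta_i^2 .
\]
By \eqref{eq:sk}, the left side is at least $\frac12\|\tilde M\Delta\|^2-\langle\tilde Mx,\tilde M\Delta\rangle\ge-\frac12\|\tilde Mx\|^2$.
\end{proof}

In each case below we construct a surrogate $\tilde\bO(x)$ of the form \eqref{eq:P}, counting linear terms as part of $g$. It satisfies $\tilde\bO(0)=\bO(\alpha)$ and $\tilde\bO(x)\ge\bO(\alpha+x)$ for $m$-sparse $x$. Its data matrix obeys $\|\tilde Au\|^2\le2\|Au\|^2$ for $(m+1)$-sparse $u$. Hence $2\omega$ is admissible for $\tilde A$, and the blocks of $\tilde A$ have squared norm at most $2\sigma$.

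The rule runs Algorithm \ref{alg:sel} on $\tilde\bO$ at $x=0$ with weights $2\omega$. Let $\tilde G$ be the gain \eqref{eq:G} of the surrogate. By Lemmas \ref{lem:round} and \ref{lem:look}, the trial update satisfies
\begin{equation}\label{eq:sur}
\bO(\alpha)-\bO(\alpha+\Delta)\ge\tfrac12\sup\tilde G .
\end{equation}
For a fractional update $(p,\delta)$ we write $x:=p\circ\delta$ and $Y:=\frac L2\sum_i\omega_ip_i\delta_i^2$.

\paragraph{(i) Quadratic $f$.}
Let $\tilde A$ be a sketch of $A$, and put
\[
\tilde\bO(x):=f(v)+(A^\top w_0)^\top x+\tfrac L2\|\tilde Ax\|^2+g(\alpha+x).
\]
Let $X:=\frac L2\|Ax\|^2$. Lemma \ref{lem:transfer} gives $\frac L2\|\tilde Ax\|^2\le2X+2Y$. By convexity of the $g_i$,
\[
\tilde G(p,\delta/4)\ge\tfrac14\big(G(p,\delta)+X+Y\big)-\tfrac1{16}(2X+4Y)\ge\tfrac14G(p,\delta).
\]
So $\sup\tilde G\ge\Gamma/4$, and \eqref{eq:sur} gives \eqref{eq:step} with $\nu=1/8$. The rest of both proofs is unchanged.

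\paragraph{(ii) General $f$.}
Let $\Pi=UU^\top$, where $U$ has orthonormal columns, and $E=(I-\Pi)A$ be as in Lemma \ref{lem:weights}(b). Store $U$, $U^\top A$ and a sketch $\tilde E$ of $E$. In each round compute $E^\top w_0=A^\top(I-\Pi)w_0$, and put
\[
\tilde\bO(x):=\tfrac12f(v+2\Pi Ax)+\tfrac12f(v)+w_0^\top Ex+L\|\tilde Ex\|^2+g(\alpha+x).
\]
The data matrix $\tilde A$ stacks $U^\top A$ and $\tilde E$, and the smoothness constant is $2L$. The upper bound on sparse updates follows from $f(v+Ax)\le\frac12f(v+2\Pi Ax)+\frac12f(v+2Ex)$, smoothness and \eqref{eq:sk}.

Suppose that $p_i\|E\|_{op}^2\le\omega_i$ for all $i$. Then $L\|Ex\|^2\le2Y$. The weights $\omega$ are also admissible for $E$, so $L\|\tilde Ex\|^2\le8Y$ by Lemma \ref{lem:transfer}. With $c:=1/16$, convexity and smoothness give
\begin{align*}
\tfrac12f(v+2c\Pi Ax)&\le\tfrac14f(v+4cAx)+\tfrac14f(v-4cEx)\\
&\le\tfrac12f(v)+c\big(f(v+Ax)-f(v)\big)-c\,w_0^\top Ex+2c^2L\|Ex\|^2 .
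\end{align*}
Consequently
\begin{equation}\label{eq:16}
\tilde G(p,c\delta)\ge c\big(G(p,\delta)+Y\big)-c^2\big(2L\|Ex\|^2+L\|\tilde Ex\|^2+4Y\big)\ge\tfrac1{16}G(p,\delta).
\end{equation}

It remains to find good fractional updates of this kind. Let $s_i\in[0,1]$ be such that $p_is_i=\tau$ does not depend on $i$, and take $\delta_i:=s_i(\alpha_i^\star-\alpha_i)$. Then $x=\tau(\alpha^\star-\alpha)$, and convexity of $f$ and $\mu$-strong convexity of the $g_i$ give
\[
G(p,\delta)\ge\tau\epsilon+\tfrac\tau2\sum_i\big(\mu(1-s_i)-L\omega_is_i\big)(\alpha_i^\star-\alpha_i)^2 .
\]
For $\mu>0$ choose $p_i=\frac\ell n\frac{\mu+L\omega_i}{\mu+L\bar\omega}$ and $s_i=\frac\mu{\mu+L\omega_i}$. For $\mu=0$ choose $p_i=\ell/n$ and $s_i=s$. Then $G(p,\delta)$ is at least the right side of \eqref{eq:Gsc} or \eqref{eq:Gbs}, respectively, with $\rho_t=1$. Both choices lie in $\cK$. They satisfy $p_i\|E\|_{op}^2\le\omega_i$ by \eqref{eq:E}, because $\bar\lambda\le\omega_i$ and $\bar\lambda\le\bar\omega$. Combining \eqref{eq:sur} and \eqref{eq:16} gives the recursions behind both theorems with $\nu=1/32$.

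Remark \ref{rem:keep} uses only the trial update, and Corollary \ref{cor:acc} uses Theorem \ref{thm:sc} only with $\rho_t=1$. Both therefore carry over. \qed

\section{Lower Bound Constructions}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Build nested partitions of $\{1,\dots,n\}$ into $N=1,\dots,n$ cells by repeatedly splitting a largest cell as evenly as possible. Let $M$ be the largest cell size at stage $N$. Every cell that has been split had size at least $M$. A cell smaller than $M/2$ therefore has size $(M-1)/2$ and an unsplit sibling of size $(M+1)/2$. So the mean cell size is at least $M/2$, that is, $M\le2n/N$.

Let $J_N$ be the orthogonal projector that averages within the cells of stage $N$. Let $A$ be the square root of
\[
A^\top A:=\sum_{j=1}^{n-1}\lambda_j(J_{j+1}-J_j)=\sum_{j=1}^{n-1}(\lambda_j-\lambda_{j+1})(J_{j+1}-J_1).
\]
This matrix has the prescribed spectrum, and $A\one=0$. Take $\bO(\alpha):=\frac L2\|A\alpha\|^2+\frac\mu2\|\alpha-\one\|^2$, so that $\epsilon^{(0)}=\mu n/2$.

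Let $x$ be $m$-sparse and $s:=\one^\top x$. Its support meets at most $m$ cells, so Cauchy--Schwarz gives $\|J_Nx\|^2\ge\frac N{2n}\frac{s^2}m$. Also $\|J_Nx\|^2\ge\|J_1x\|^2=s^2/n$. With $\Lambda:=\sum_{j\ge2m}\lambda_j$, it follows that
\[
\|Ax\|^2\ge\frac{s^2}{2mn}\sum_{j=1}^{n-1}(\lambda_j-\lambda_{j+1})(j+1-2m)_+=\frac{\Lambda s^2}{2mn}.
\]
Using $\|x\|^2\ge s^2/m$ and maximizing over $s$, we find
\[
\bO(0)-\bO(x)\le\mu s-\frac{s^2}2\Big(\frac\mu m+\frac{L\Lambda}{2mn}\Big)\le\frac{2m\mu}{2n\mu+L\Lambda}\,\epsilon^{(0)}\le\tau(2m)\,\epsilon^{(0)}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}
\begin{proof}
(a) Let $d=1$, $a_i=1$, $f(v)=\frac L2v^2+v$ and $g_i(\alpha_i)=\frac\mu2\alpha_i^2-y_i\alpha_i$. Half of the labels $y_i$ are $1$ and the others are $-1$. Put $\kappa:=L/\mu$, $w:=f'(v)$ and $c_i:=y_i-\mu\alpha_i$. Then $\gap_i(w)=(w-c_i)^2/(2\mu)$, and $w+\kappa\sum_ic_i=1$ at every point.

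Let $\bar c$ be the mean of $c_i$ over a block. An exact update replaces $w$, and each $c_i$ in the block, by
\[
w':=\frac{w+\kappa m\bar c}{1+\kappa m}.
\]
So $w$ and all $c_i$ stay in $[-1,1]$, and a round changes the sum of the $c_i$ in its block by at most $2/\kappa$.

We claim that $|w|\ge\frac12$ and $y_ic_i\ge\frac12$ for all $i$, as long as $t\le\kappa n/16$. This is true at $t=0$. Assume it up to time $t$. Then $|w-c_i|\ge1$ if $y_i$ and $w$ have opposite signs, and $|w-c_i|\le\frac12$ otherwise. So each block up to time $t$ consists of the $m$ largest $|c_i|$ within one label class. The mean of $|c_i|$ over a class is at least $1-4t/(\kappa n)\ge\frac34$, and hence $|\bar c|\ge\frac34$. Since $|w'-\bar c|\le2/(1+\kappa m)\le\frac14$, the claim holds at time $t+1$.

At the optimum, all $c_i$ equal $1/(1+\kappa n)\le1/17$. Strong convexity gives $\epsilon^{(t)}\ge\frac n{2\mu}(\frac{15}{34})^2$. On the other hand, $\epsilon^{(0)}\le\frac1{2L}+\frac n{2\mu}\le\frac{17}{16}\frac n{2\mu}$. The ratio exceeds $1/6$.

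(b) Let $T:=\lfloor\frac12(n/m)^{k+1}\rfloor$. A block contains at most a fraction $(m/n)^{k+1}$ of all sets of size $k+1$. By averaging, there is such a set $S$ which, with probability at least $\frac12$, is contained in none of the first $T$ blocks.

Let $u$ be a unit vector supported on $S$ with $Au=0$. Take $f=\frac L2\|\cdot\|^2$ and $g_i(\alpha_i)=\frac\mu2(\alpha_i-u_i)^2$, and add the constraint $\alpha_i=0$ for $i\notin S$. Then $\alpha^\star=u$ and $\epsilon^{(0)}=\mu/2$. Algorithm \ref{alg:bcd} is monotone, so $\|A\alpha^{(t)}\|\le\sqrt{\mu/L}$ for all $t$.

Let $c>0$ be the least singular value among the $k\times k$ submatrices of $A$. A block that does not contain $S$ changes at most $k$ coordinates, and therefore moves $\alpha$ by at most $2c^{-1}\sqrt{\mu/L}$. Suppose that $L/\mu\ge16T^2/c^2$. Then, with probability at least $\frac12$, every $t\le T$ has $\|\alpha^{(t)}\|\le\frac12$, and so $\epsilon^{(t)}\ge\mu/8=\epsilon^{(0)}/4$.
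\end{proof}

\end{document}
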